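# Why Two Points Are Enough: Optimal Tails for Learning with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean estimator tuned to one confidence level can match Gaussian accuracy on every distribution of finite variance. When the variance is unknown, no estimator does so at all levels, and the best guarantee across levels has remained undetermined. We characterize it. For every sample size $n$, a guarantee that can be met on distributions supported on two known points can be met on all finite-variance distributions. The error radius is unchanged, and the failure probability grows from $\delta$ to at most $O(\delta^{n/(n+2)}\log^4(e/\delta))$. This gives the exact asymptotic sub-Gaussian constant on any window $[\delta^\rho,\delta]$ of confidence levels. It also shows that the best tail index at normalized mean squared error $R$ is $(2+o(1))R$. For stochastic convex optimization with an unknown noise level, we prove that rate-optimal algorithms not tuned to $\delta$ have power-law tails, and that a clipped AdaGrad attains the optimal tradeoff up to constants.

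## 1 Introduction

Methods for heavy-tailed data usually need a tuning input: the noise level, the target failure probability $\delta$, or both. For estimating a mean $\mu$ from $n$ samples of variance $\sigma^2$, either input suffices for error $O(\sigma\sqrt{\log(1/\delta)/n})$. Given $\delta$ alone, Lee and Valiant (2021) attain the optimal leading constant $\sqrt2$.

An estimator, however, has a whole error distribution, and tuning to $\delta$ optimizes only one quantile. Devroye et al. (2016) proved that without information about $\sigma$, no estimator is sub-Gaussian at every quantile. Their theorem excludes one shape of tail but does not identify the shapes that are possible. This leaves the following question.

> *Which error guarantees can a single estimator satisfy simultaneously, over all confidence levels and all distributions of finite variance?*

**Table 1.** Guarantees that hold uniformly over finite-variance distributions. The constant multiplies $\sigma\sqrt{\log(1/\delta')/n}$ at each covered level $\delta'$, in the regime $1\ll\log(1/\delta)\ll n$.

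| Paper | Variance | Levels covered | Result |
|---|---|---|---|
| Catoni (2012) | known | one | constant $\sqrt2$ |
| Lee and Valiant (2021) | unknown | one | constant $\sqrt2$ |
| The same, tuned to $\delta^\rho$ | unknown | $[\delta^\rho,\delta]$ | constant $\sqrt{2\rho}$ |
| Devroye et al. (2016) | unknown | all | sub-Gaussian tails impossible |
| **This paper** | unknown | $[\delta^\rho,\delta]$ | exact constant $L(\rho)$, with $L(\rho)\sim\sqrt{\rho/\log\rho}$ for large $\rho$ |
| **This paper** | any prior knowledge | any | criterion tight up to logarithmic factors in $\delta$, for $\delta\ge e^{-n}$ |

### 1.1 Main Contributions

(1) **A Two-Point Principle.** We allow an arbitrary error radius as a function of the mean, the variance and the confidence level. One explicit inequality about Bernoulli distributions decides whether the radius is attainable, up to the stated loss in failure probability (Theorem 1).

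(2) **The Exact Cost of Unknown Variance.** We find the optimal constant on every window of confidence levels. It exceeds $\sqrt2$ whenever $\rho>1$ (Theorem 2). We also find the asymptotically exact tradeoff between mean squared error and tail index (Theorem 3).

(3) **Optimal Tails in Convex Optimization.** Let $D$ be the diameter of the domain and $G^2$ an unknown bound on the second moment of the gradients. For each integer $k\le n$, one algorithm has error $O(DG\sqrt{k/n}\,\delta^{-1/(2k)})$ at every level $\delta$. A lower bound of the same form holds for all algorithms (Theorem 4).

### 1.2 Related Work

**Sub-Gaussian Mean Estimation.** The closest works are Devroye et al. (2016) and Lee and Valiant (2021). From the former we take two ideas: intersecting confidence intervals, and comparing rare-event distributions to prove impossibility. Minsker (2023) obtains sharp constants over ranges of $\delta$ under assumptions beyond finite variance. Van Parys and Zwart (2026) obtain sharp constants for classes with a given moment bound. Hammouda et al. (2026) study the limits of data-driven confidence intervals.

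**Moment Constraints and Testing.** Building estimators from tests between convex classes is classical (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Our test statistic is a dual empirical likelihood, of the kind used in bandit problems by Honda and Takemura (2010) and Agrawal et al. (2021). The deviation bound in the latter has a prefactor polynomial in $n$, whereas we need one independent of $n$. Nishiyama (2021) showed that two-point distributions minimize a range of divergences under mean and variance constraints. Lemma 1 is a dual, sample-by-sample form of that phenomenon, and we prove it directly.

**Heavy-Tailed Optimization.** Clipped SGD has logarithmic dependence on $1/\delta$ when its parameters use the noise level (Gorbunov et al., 2020; Liu, 2025). Chezhegov et al. (2025) prove polynomial dependence for particular unclipped adaptive methods. Carmon and Hinder (2024) study the cost of not knowing the gradient scale and the distance to the optimum. Our lower bound covers every algorithm and holds with a known domain.

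## 2 Preliminaries

We observe i.i.d. real variables $X_1,\dots,X_n$. Estimators may be randomized. Write $h(x)=x-1-\log x$. The Bernoulli relative entropy satisfies
$$
\mathrm{kl}(q,p)=q\,h\Big(\frac pq\Big)+(1-q)\,h\Big(\frac{1-p}{1-q}\Big),\qquad p,q\in(0,1). \tag{1}
$$

A **specification** is a Borel function $r(\mu,\sigma,u)\in[0,\infty]$ that is nondecreasing in $u\ge0$. An estimator **meets** $r$ on a class of distributions if
$$
\mathbb P\big(|\hat\mu-\mu|>r(\mu,\sigma,u)\big)\le e^{-u}
$$
for every distribution in the class and every $u\ge0$. Infinite values impose no requirement, so they can express a restricted range of levels or prior knowledge of $(\mu,\sigma)$.

### 2.1 The Estimator

Let $\mathcal F(m,s)$ be the set of nonnegative polynomials of degree at most two that have expectation $1$ under distributions with mean $m$ and variance $s^2$.

**Algorithm 1** (input: a specification $r$).

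1. For $m\in\mathbb R$ and $s>0$, define the score
$$S(m,s)=\max_{f\in\mathcal F(m,s)}\sum_{t=1}^n\log f(X_t).$$
2. Output $\hat\mu=\sup_{m,s}\{m-r(m,s,S(m,s))\}$, or $0$ if this supremum is not finite.

The set $\mathcal F(m,s)$ is compact and contains the constant $1$, so $0\le S<\infty$. The output is a supremum of a Borel function and is therefore universally measurable. We make no claim about running time.

### 2.2 Technical Assumptions

Theorems 1–3 use only the first assumption below, and Theorem 4 uses only the second.

**Assumption 1 (Finite variance).** The distribution belongs to $\mathcal P_2$, the class of distributions on $\mathbb R$ with $0<\sigma<\infty$.

**Assumption 2 (Stochastic subgradients).** A convex function $F$ has a minimizer $x^*$ on a closed convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$. At a query $x_t$, the oracle returns $g_t$ with
$$\mathbb E_t g_t\in\partial F(x_t),\qquad \mathbb E_t\|g_t\|^\gamma\le G^\gamma .$$
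Here $\gamma\in(1,2]$, $G>0$, and $\mathbb E_t$ conditions on the past.

**Notation.** The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Main Results

### 3.1 How Two-Point Distributions Limit an Estimator

Fix $a<b$ and $0<p_2<p_1<1$. Let $P_i$ put mass $p_i$ on $b$ and the rest on $a$, and let $\mu_i,\sigma_i^2$ be its mean and variance.

Suppose a fraction $q\in[p_2,p_1]$ of the sample equals $b$. Under $P_i$, a deviation of this size has probability roughly $e^{-n\,\mathrm{kl}(q,p_i)}$. The same output must then be acceptable under both distributions, each at its own confidence level. This motivates the following condition.

**Definition.** A specification is **two-point feasible** if, for all such $a,b,p_1,p_2,q$,
$$
\mu_1-\mu_2\le r\big(\mu_1,\sigma_1,n\,\mathrm{kl}(q,p_1)\big)+r\big(\mu_2,\sigma_2,n\,\mathrm{kl}(q,p_2)\big). \tag{2}
$$

If $r$ is proportional to $\sigma$ and independent of $\mu$, it suffices to check $a=0$, $b=1$.

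### 3.2 Characterization of Attainable Guarantees

Let $\psi_n(u)=(1+2/n)u+2\log(1+u)+8$.

**Theorem 1.** *Let $n\ge1$ and let $r$ be a specification.*

*(a) If $r$ is two-point feasible, then for every distribution in $\mathcal P_2$ and every $u\ge0$, Algorithm 1 satisfies*
$$\mathbb P\big(|\hat\mu-\mu|>r(\mu,\sigma,u)\big)\le C(1+u)^2e^{-u}.$$

*(b) Suppose that for each $a<b$ some estimator, which may depend on $a$ and $b$, meets $r$ on the distributions with support $\{a,b\}$. Then $r(\mu,\sigma,\psi_n(u))$ is two-point feasible.*

*(c) Under the hypothesis of (b), a single estimator satisfies, for every distribution in $\mathcal P_2$ and every $\delta\in(0,1)$,*
$$\mathbb P\big(|\hat\mu-\mu|>r(\mu,\sigma,\log(1/\delta))\big)\le C\,\delta^{n/(n+2)}\log^4(e/\delta).$$

For $\delta\ge e^{-n}$, the last bound is $O(\delta\log^4(e/\delta))$. Because the radius is unchanged, the theorem preserves sharp constants.

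### 3.3 The Cost of Unknown Variance

For $\rho\ge1$, let $L_{n,k}(\rho)$ be the infimum of those $L$ for which some estimator satisfies
$$
\mathbb P\big(|\hat\mu-\mu|>L\sigma\sqrt{u/n}\big)\le e^{-u}
$$
on $\mathcal P_2$ for all $u\in[k,\rho k]$.

**Theorem 2.** *Fix $\rho\ge1$. As $k\to\infty$ and $n/k\to\infty$, $L_{n,k}(\rho)$ converges to*
$$
L(\rho)=\sup\left\{\frac{x_1-x_2}{\sqrt{x_1h(x_1)}+\sqrt{x_2h(x_2)}}\;:\;0<x_2<1<x_1,\ \ \frac1\rho\le\frac{h(x_2)}{h(x_1)}\le\rho\right\}. \tag{3}
$$
*Moreover, $L(1)=\sqrt2$, $L(\rho)>\sqrt2$ for every $\rho>1$, and $L(\rho)\sim\sqrt{\rho/\log\rho}$ as $\rho\to\infty$.*

The case $\rho=1$ recovers the constant of Lee and Valiant (2021). No estimator keeps that constant on a wider window. The hard distributions vary with $n$, so this is consistent with limit theorems for a fixed distribution.

To describe the entire tail, put $Z=\sqrt n\,|\hat\mu-\mu|/\sigma$. Define an estimator's risk and tail index by
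$$
R=\sup_{\mathcal P_2}\mathbb EZ^2,\qquad
\alpha=\liminf_{t\to\infty}\frac{-\log\sup_{\mathcal P_2}\mathbb P(Z>t)}{\log t}.
$$
The sample mean has $R=1$ and $\alpha=2$.

**Theorem 3.** *(a) For every $n$, every estimator with $R<\infty$ has $\alpha\le2R+C(1+R)^{2/3}$.*

*(b) For $2\le k\le n/2$, some estimator has $\alpha\ge2k$ and $R\le(\sqrt k+C)^2/(1-k/n)^2$. On $\mathcal P_2$, and for every $u\ge0$, it satisfies*
$$
Z\le\phi(u):=\frac{\sqrt k+\sqrt{ek\,(e^{u/k}-1)}}{1-k/n}
$$
*with probability at least $1-C(1+u)^2e^{-u}$.*

Thus the best tail index at risk $R$ is $(2+o(1))R$ when $1\ll R\ll n$.

### 3.4 Optimal Tails for Stochastic Convex Optimization

**Algorithm 2** (input: $D$, $x_1\in\mathcal X$, and an integer $1\le k\le n$). For $t=1,\dots,n$:

1. Query $g_t$ at $x_t$. Let $\tau_t$ be the $k$-th largest of $\|g_1\|,\dots,\|g_t\|$, with $\tau_t=0$ for $t<k$.
2. Set $\hat g_t=g_t\min\{1,\tau_t/\|g_t\|\}$.
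3. Set $x_{t+1}=\Pi_{\mathcal X}\Big(x_t-D\hat g_t\big/\sqrt{2\sum_{i\le t}\|\hat g_i\|^2}\Big)$.

Output $\bar x=n^{-1}\sum_{t\le n}x_t$. Here $\Pi_{\mathcal X}$ is Euclidean projection and $0/0=0$.

The algorithm does not use $G$, $\gamma$ or $\delta$. For $k=1$ it is AdaGrad-Norm. Define
$$
\mathcal E_k(\delta)=DG\min\big\{1,\ (k/n)^{1-1/\gamma}\,\delta^{-1/(\gamma k)}\big\}.
$$

**Theorem 4.** *(a) Under Assumption 2, for every $\delta\in(0,1)$, Algorithm 2 has $F(\bar x)-F(x^*)\le C\mathcal E_k(\delta)$ with probability at least $1-\delta$.*

*(b) Fix $\gamma$ and an integer $1\le k\le n$. Consider any $n$-query algorithm on $[-D/2,D/2]$ that is given neither $G$ nor $\delta$. Suppose that on every instance, with probability at least $3/4$, its error is at most $DG(k/n)^{1-1/\gamma}/16$. Then for every $0<\delta\le4^{-k-1}$, there is an instance on which its error is at least $\mathcal E_k(\delta)/128$ with probability at least $\delta$.*

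In particular, suppose such an algorithm guarantees error $DGn^{-(1-1/\gamma)}\omega(\delta)$ with probability $1-\delta$, for all $n$, $G$ and $\delta$. Choose a constant $k$ with $k^{1-1/\gamma}\ge16\,\omega(1/4)$ and let $n\to\infty$ in (b). It follows that $\omega(\delta)$ grows at least polynomially in $1/\delta$.

## 4 Proof Sketch of Theorem 1

The proof uses three lemmas, which are proved in Appendix C.

**Step 1 (Reduction to Two Points).** For any two candidate pairs of moments, an arbitrary sample is at least as informative as some binary sample.

**Lemma 1.** *Let $\mu_1>\mu_2$ and $\sigma_1,\sigma_2>0$. There are $a<b$ and $0<p_2<p_1<1$ such that the distributions $P_i$ of Section 3.1 have these means and variances. For every sample, there is $q\in[p_2,p_1]$ with*
$$n\,\mathrm{kl}(q,p_i)\le S(\mu_i,\sigma_i),\qquad i=1,2.$$

We extend the binary likelihood ratios to positive quadratics on $\mathbb R$. A weighted sum of their logarithms has at most three critical points, which lets us place its global minima at $a$ and $b$.

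**Step 2 (A Tail Bound Independent of the Sample Size).** Maximizing over quadratics costs only a polynomial factor in $u$.

**Lemma 2.** *At the true mean and standard deviation, $\mathbb P(S(\mu,\sigma)\ge u)\le C(1+u)^2e^{-u}$ for all $u\ge0$ and $n\ge1$.*

**Step 3 (Intersecting the Intervals).** By Lemma 1 and (2), the intervals $m\pm r(m,s,S(m,s))$ intersect pairwise. Algorithm 1 returns a point in all of them. Lemma 2 controls the length of the interval at the true parameters.

**Step 4 (Necessity).** If (2) fails by enough, an estimator would give a test better than the likelihood ratio test. The last lemma quantifies this and handles noninteger $nq$.

**Lemma 3.** *Let $0<p_2\le q\le p_1<1$, $u_i=n\,\mathrm{kl}(q,p_i)$ and $N_i\sim\mathrm{Bin}(n,p_i)$. Some integer $j$ satisfies*
$$\mathbb P(N_1\le j)>2e^{-\psi_n(u_1)},\qquad \mathbb P(N_2\ge j)>2e^{-\psi_n(u_2)}.$$

## 5 Conclusion

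Two-point distributions determine which guarantees a mean estimator can offer under finite variance, up to a logarithmic factor in the failure probability at levels $\delta\ge e^{-n}$. When the scale is unknown, power-law tails are unavoidable in both estimation and convex optimization, and their exponent is set by the accuracy required on typical runs.

Our sharp constants concern scalar means, while the optimization bounds match up to absolute constants. The smallest possible logarithmic factor in Theorem 1, and a sharp analogue for vector means, remain open.

## Appendix A. Useful Lemmas

**Fact 1 (Zubkov and Serov, 2013).** Let $N\sim\mathrm{Bin}(n,p)$ and let $\Phi$ be the standard normal distribution function. For integers $0\le j\le n$,
$$\mathbb P(N\le j)\ge\Phi\Big(\operatorname{sgn}(j-np)\sqrt{2n\,\mathrm{kl}(j/n,p)}\Big).$$
By reflection, the same holds for $\mathbb P(N\ge j)$ with the sign reversed. The standard Mills ratio bound $\Phi(-x)\ge\Phi'(x)/(1+x)$, for $x\ge0$, gives
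$$
T(v):=\Phi(-\sqrt{2v})\ge\frac{e^{-v}}{5\sqrt{1+v}}. \tag{4}
$$

**Fact 2 (Freedman, 1975).** Suppose martingale differences satisfy $|\xi_t|\le b$, and their conditional variances sum to at most $v$. Then $\mathbb P(\sum_t\xi_t>\sqrt{2vu}+bu)\le e^{-u}$.

**Fact 3 (AdaGrad-Norm; see Orabona, 2019, Chapter 4).** For arbitrary vectors $\hat g_t$, step 3 of Algorithm 2 ensures
$$\sum_t\langle\hat g_t,x_t-x\rangle\le D\Big(2\sum_t\|\hat g_t\|^2\Big)^{1/2}\qquad\text{for all }x\in\mathcal X.$$

## Appendix B. Proofs for Mean Estimation

### B.1 Proof of Theorem 1

**(a)** Take two candidates $(\mu_i,\sigma_i)$ and put $r_i=r(\mu_i,\sigma_i,S(\mu_i,\sigma_i))$. Then $\mu_1-r_1\le\mu_2+r_2$. This is immediate if $\mu_1\le\mu_2$. Otherwise it follows from Lemma 1, (2) and the monotonicity of $r$.

The supremum of the left endpoints is therefore at most every right endpoint. It is finite unless all radii are infinite. In either case,
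$$
|\hat\mu-\mu|\le r(\mu,\sigma,S(\mu,\sigma)) \tag{5}
$$
on every sample. Lemma 2 completes the proof.

**(b)** Fix $a,b,p_1,p_2,q$. Put $u_i=n\,\mathrm{kl}(q,p_i)$ and $r_i=r(\mu_i,\sigma_i,\psi_n(u_i))$, and suppose that $\mu_1-\mu_2>r_1+r_2$. Use the estimator for $\{a,b\}$ to select $P_1$ exactly when $|\hat\mu-\mu_1|\le r_1$. Under $P_i$, this test errs with probability at most $e^{-\psi_n(u_i)}$.

Let $N$ count the observations equal to $b$, and take $j$ from Lemma 3. Consider the test that selects $P_1$ if $N>j$, selects $P_2$ if $N<j$, and tosses a fair coin if $N=j$. This is a likelihood ratio test. By Lemma 3, both of its error probabilities strictly exceed those of the first test. This contradicts the Neyman–Pearson lemma.

**(c)** Apply (a) to the specification in (b). If $\log(1/\delta)\ge8$, choose $u$ with $\psi_n(u)=\log(1/\delta)$. Then $u\le\log(1/\delta)$ and
$$e^{-u}\le e^8(1+u)^2\delta^{n/(n+2)},$$
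which gives the claim. For larger $\delta$, the claim is trivial after increasing $C$. ∎

### B.2 Proof of Theorem 2

**Step 1 (Properties of $L$).** Suppose $h(x_1)=h(x_2)=v$. Applying $\log y\le y-1$ at $y=\sqrt{x_1x_2}$ gives
$$2v=x_1+x_2-2-\log(x_1x_2)\ge(\sqrt{x_1}-\sqrt{x_2})^2.$$
The ratio in (3) equals $(\sqrt{x_1}-\sqrt{x_2})/\sqrt v$, so it is at most $\sqrt2$. It tends to $\sqrt2$ as $v\to0$. Hence $L(1)=\sqrt2$.

For $\rho>1$, fix $1<\theta<\sqrt\rho$ and take $x_1=1+y$ and $x_2=1-\theta y$. This pair is admissible for small $y>0$. Near $x=1$,
$$\sqrt{2xh(x)}=|x-1|\Big(1+\frac{x-1}6+O((x-1)^2)\Big).$$
Therefore
$$\sum_i\sqrt{2x_ih(x_i)}=x_1-x_2-\frac{(\theta^2-1)y^2}{6}+O(y^3),$$
and $L(\rho)>\sqrt2$.

For large $\rho$, take $x_2=1/(\rho\log\rho)$ and choose $x_1$ with $h(x_1)=h(x_2)/\rho$. Then $x_1\to1$ and $h(x_2)\sim\log\rho$, so the ratio is $(1+o(1))\sqrt{\rho/\log\rho}$.

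Conversely, $h(x)\ge(x-1)^2/(2\max\{x,1\})$. Every admissible ratio is thus at most
$$
\sqrt2+\frac{1-x_2}{\sqrt{h(x_2)}\,(\rho^{-1/2}+\sqrt{x_2})}.
$$
In particular, $L(\rho)\le\sqrt2+\sqrt{2\rho}<\infty$. Fix $\eta\in(0,1)$ and let $\rho$ be large. If $x_2\le\rho^{\eta-1}$, the second term is at most $\sqrt{\rho/((1-\eta)\log\rho-1)}$. Otherwise it is at most $\sqrt{2/x_2}\le\sqrt{2\rho^{1-\eta}}$. Letting $\rho\to\infty$ and then $\eta\to0$ proves the asymptotic formula.

**Step 2 (Upper bound).** Fix $\eta>0$, and set $L'=L(\rho)+\eta$ and $k'=(1+\eta)k$. Define
$$r=L'\sigma\sqrt{\max\{u,k'\}/n}\quad\text{for }u\le\rho k',$$
and $r=\infty$ otherwise. We claim that $r$ is two-point feasible once $n/k$ is large.

Suppose not. Along a sequence with $k/n\to0$, there are $p_2\le q\le p_1$ with
$$
p_1-p_2>L'\sum_i\sqrt{p_i(1-p_i)\kappa_i},\qquad
\kappa_i:=\max\Big\{\mathrm{kl}(q,p_i),\frac{k'}n\Big\}\le\frac{\rho k'}n. \tag{6}
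$$
By reflection, assume $q\le1/2$. Pass to a subsequence with $q\to q_0$. Pinsker's inequality gives $p_i\to q_0$.

If $q_0>0$, Taylor expansion gives $|p_i-q|\le(\sqrt2+o(1))\sqrt{p_i(1-p_i)\kappa_i}$. This contradicts (6), because $L'>\sqrt2$.

If $q_0=0$, choose $x_2<1<x_1$ with $h(x_i)=\kappa_i/q$. This pair is admissible in (3). By (1),
$$x_2\le p_2/q\le1\le p_1/q\le x_1.$$
For fixed $A,B>0$ and $y_1\ge y_2>0$, the quantity $(y_1-y_2)/(A\sqrt{y_1}+B\sqrt{y_2})$ increases in $y_1$ and decreases in $y_2$. Hence
$$\frac{p_1-p_2}{\sum_i\sqrt{p_i\kappa_i}}\le\frac{x_1-x_2}{\sum_i\sqrt{x_ih(x_i)}}\le L(\rho).$$
Since $1-p_i\to1$, this again contradicts (6). The claim follows.

For $u\in[k,\rho k]$, apply Theorem 1(a) at level $(1+\eta)u$. When $k$ is large, the failure probability is at most $e^{-u}$. Thus $\limsup L_{n,k}(\rho)\le L'\sqrt{1+\eta}$. Let $\eta\to0$.

**Step 3 (Lower bound).** An estimator with constant $L$ on $[k,\rho k]$ meets the specification equal to $L\sigma\sqrt{\max\{u,k\}/n}$ for $u\le\rho k$ and to $\infty$ otherwise.

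Fix an admissible pair $x_1,x_2$ and $\eta\in(0,1)$. Set
$$
h_*=\min_i h(x_i),\qquad v_i=\frac{h(x_i)}{h_*}\in[1,\rho],\qquad q=\frac{(1-\eta)k}{nh_*},\qquad p_i=qx_i.
$$
By (1), $n\,\mathrm{kl}(q,p_i)=(1-\eta+o(1))v_ik$. So $\psi_n(n\,\mathrm{kl}(q,p_i))\le v_ik$ eventually. Theorem 1(b) gives
$$
q(x_1-x_2)\le L\sum_i\sqrt{\frac{p_iv_ik}{n}}=\frac{Lq}{\sqrt{1-\eta}}\sum_i\sqrt{x_ih(x_i)}.
$$
Letting $\eta\to0$ and taking the supremum over pairs yields $\liminf L_{n,k}(\rho)\ge L(\rho)$. ∎

### B.3 Proof of Theorem 3

**(a)** Give the estimator Bernoulli$(p)$ data, and let $N$ count the ones. The conditional law of $\hat\mu$ given $N$ does not depend on $p$. Let $j$ be the least integer with $\mathbb P(\hat\mu\ne0\mid N=j)>0$. It exists, since otherwise $\mathbb EZ^2=np/(1-p)$ would be unbounded.

There are $\eta,c>0$ such that $\mathbb P(|\hat\mu|>\eta)\ge cp^j$ for all small $p$. On this event, $Z>\eta/(2\sqrt p)$. Letting $p\to0$ shows that $\alpha\le2j$.

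If $j\ge2$, choose $p$ with $np=j-j^{2/3}$. Chebyshev's inequality gives $\mathbb P(N\ge j)\le j^{-1/3}$. On $\{N<j\}$ the output is $0$ almost surely, so
$$R\ge np\,(1-j^{-1/3})\ge j-2j^{2/3}.$$
Hence $j\le R+C(1+R)^{2/3}$. This also holds when $j\le1$.

**(b)** We show that $r=\sigma\phi(u)/\sqrt n$ is two-point feasible. Put $q_0=k/n$ and $\sigma_p=\sqrt{p(1-p)}$. Define
$$
m(q)=\begin{cases}0,&q<q_0,\\ q,&q_0\le q\le1-q_0,\\ 1,&q>1-q_0.\end{cases}
$$
By the triangle inequality, (2) follows once we prove, for all $p,q\in(0,1)$,
$$
\sqrt n\,|m(q)-p|/\sigma_p\le\phi(u),\qquad u=n\,\mathrm{kl}(q,p). \tag{7}
$$

The function $e^x-ex-(x-1)^2$ is convex on $[\log2,\infty)$ and has a double zero at $1$. It is concave on $[0,\log2]$ and vanishes at $0$. It is therefore nonnegative on $[0,\infty)$. Equivalently,
$$(x-1)^2/x\le e\,(e^{h(x)}-1)\qquad(x>0).$$

Suppose first that $q_0\le q\le1-q_0$. Put
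$$n_1=nq,\quad n_2=n(1-q),\quad y_1=\frac pq,\quad y_2=\frac{1-p}{1-q},\quad u_i=n_ih(y_i).$$
Then $n_i\ge k$ and $u_1+u_2=u$. Consequently,
$$
\frac{n(p-q)^2}{\sigma_p^2}=\sum_i n_i\frac{(y_i-1)^2}{y_i}\le e\sum_i n_i(e^{u_i/n_i}-1)\le ek(e^{u/k}-1)=:A(u)^2. \tag{8}
$$
The last step uses that $z(e^{v/z}-1)$ decreases in $z$ and is superadditive in $v$. This proves (7) in this case.

Next suppose $q<q_0$, and write $w(p)=p/(1-p)$. The left side of (7) is $\sqrt{nw(p)}$. For $p\le q_0$, it is at most $\sqrt k/(1-q_0)$. For $p>q_0$,
$$
\sqrt{w(p)}-\sqrt{w(q_0)}\le\frac{w(p)-w(q_0)}{\sqrt{w(p)}}=\frac{p-q_0}{(1-q_0)\sigma_p}.
$$
Apply (8) at $q_0$ and use $\mathrm{kl}(q_0,p)\le\mathrm{kl}(q,p)$ to obtain (7). The case $q>1-q_0$ is symmetric.

By (5), Algorithm 1 has $Z\le\phi(S)$, where $S=S(\mu,\sigma)$. Lemma 2 gives the stated deviation bound. Since $\phi(u)\le C\sqrt k\,e^{u/(2k)}$, it also gives $\alpha\ge2k$. Finally, for $k\ge2$,
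$$\mathbb EA(S)^2=e\int_0^\infty e^{u/k}\,\mathbb P(S>u)\,du\le C.$$
Minkowski's inequality yields the bound on $R$. ∎

## Appendix C. Proofs of All Lemmas

### C.1 Proof of Lemma 1

There is a unique monic quadratic that takes the value $-\sigma_i^2$ at $\mu_i$ for $i=1,2$. Its roots satisfy $a<\mu_2<\mu_1<b$. The distribution on $\{a,b\}$ with mean $\mu_i$ has variance $(\mu_i-a)(b-\mu_i)=\sigma_i^2$, as required. Scores are invariant under a common affine change of the data and parameters. We may therefore assume $a=0$, $b=1$ and $\mu_i=p_i$.

Fix $q\in(p_2,p_1)$ and set
$$\omega_i=\frac{q(1-p_i)}{(1-q)p_i}.$$
Write $\omega_1=e^{-2y}$ and $\omega_2=e^{2z}$ with $y,z>0$. Define
$$
w_1=\frac z{y+z},\quad w_2=\frac y{y+z},\quad
c_1=\frac{e^{-y}\sinh z}{w_1\sinh(y+z)},\quad
c_2=\frac{e^{z}\sinh y}{w_2\sinh(y+z)}.
$$
Direct substitution gives
$$
\sum_iw_i\log\omega_i=0,\qquad \sum_iw_ic_i=1,\qquad \sum_i\frac{w_ic_i}{\omega_i}=1. \tag{9}
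$$
Since $\sinh(x)/x$ is strictly increasing for $x>0$, we have $0<c_i<\sqrt{\omega_i}$. Hence
$$Q_i(x)=(1-x)^2+2c_ix(1-x)+\omega_ix^2$$
is a positive definite form in $(1-x,x)$. It is positive on $\mathbb R$ and has a positive leading coefficient.

Let $\Psi=w_1\log Q_1+w_2\log Q_2$. By (9),
$$\Psi(0)=\Psi(1)=0,\qquad\Psi'(0)=\Psi'(1)=0.$$
Rolle's theorem gives a third critical point in $(0,1)$. The function $Q_1Q_2\Psi'$ is a cubic with positive leading coefficient, so these are its only roots and all are simple. The successive signs of $\Psi'$ are $-,+,-,+$. Thus $0$ and $1$ are global minimizers of $\Psi$.

Set $f_i=\frac{1-q}{1-p_i}Q_i$. Then $f_i(0)=(1-q)/(1-p_i)$ and $f_i(1)=q/p_i$, so $f_i\in\mathcal F(\mu_i,\sigma_i)$. The function $\sum_iw_i\log f_i$ differs from $\Psi$ by a constant. Averaging its equal values at $0$ and $1$ with weights $1-q$ and $q$ gives
$$\sum_iw_i\log f_i(x)\ge\sum_iw_i\,\mathrm{kl}(q,p_i)\qquad\text{for all }x\in\mathbb R.$$
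Summing over the sample,
$$\sum_iw_iS(\mu_i,\sigma_i)\ge n\sum_iw_i\,\mathrm{kl}(q,p_i).$$

Consider the closed sets
$$I_i=\{q\in[p_2,p_1]:n\,\mathrm{kl}(q,p_i)\le S(\mu_i,\sigma_i)\}.$$
We have shown that they cover $(p_2,p_1)$. Also $p_i\in I_i$, since scores are nonnegative. By connectedness, $I_1$ and $I_2$ intersect. ∎

### C.2 Proof of Lemma 2

We use the volume argument for universal portfolios (Blum and Kalai, 1999), localized to a Hellinger ball. It suffices to treat $u\ge1$.

Put $Y=(X-\mu)/\sigma$. The members of $\mathcal F(\mu,\sigma)$ are
$$f_\lambda=1+\lambda_1Y+\lambda_2(Y^2-1),\qquad \lambda\in\Lambda=\{\lambda_1^2\le4\lambda_2(1-\lambda_2)\}.$$
The set $\Lambda$ is a solid ellipse containing $0$. Define
$$
\ell(\lambda)=\sum_t\log f_\lambda(X_t),\qquad H(\lambda)=n\,\mathbb E(\sqrt{f_\lambda}-1)^2=2n(1-\mathbb E\sqrt{f_\lambda}).
$$
The function $\ell$ is concave, $H$ is continuous and convex, and both vanish at $0$. Thus $K=\{\lambda\in\Lambda:H(\lambda)\le4u\}$ is convex and has positive area $|K|$.

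**Step 1 (A set that is usually large).** For $\lambda\in K/2$, we have $f_\lambda\ge1/2$ and $H(\lambda)\le2u$. Therefore
$$
\mathbb E\frac1{f_\lambda}=1+\mathbb E\big[(\sqrt{f_\lambda}-1)^2(1+f_\lambda^{-1/2})^2\big]\le1+\frac{6H(\lambda)}n.
$$
It follows that $\mathbb Ee^{-\ell(\lambda)}\le e^{12u}$, and so $\mathbb P(\ell(\lambda)<-13u)\le e^{-u}$.

Let $B=\{\lambda\in K/2:\ell(\lambda)\ge-13u\}$. Since $|K/2|=|K|/4$, Fubini's theorem and Markov's inequality give
$$
\mathbb P(|B|<|K|/8)\le2e^{-u}. \tag{10}
$$

**Step 2 (A set that is usually small).** Let
$$U=\{\lambda\in K:\ell(\lambda)\ge u-1\}\cup\{\lambda\in K:\ell(\lambda)\ge-1,\ H(\lambda)\ge2u\}.$$
For fixed $\lambda$, we have $\mathbb Ee^{\ell(\lambda)}=1$ and $\mathbb Ee^{\ell(\lambda)/2}\le e^{-H(\lambda)/2}$. Hence $\mathbb P(\lambda\in U)\le(e+\sqrt e)e^{-u}$, and
$$
\mathbb E|U|\le5e^{-u}|K|. \tag{11}
$$

**Step 3 (A large score puts a copy of $B$ inside $U$).** Suppose $\ell(\lambda^*)\ge u$ for some $\lambda^*\in\Lambda$. Put $\varepsilon=1/(50u)$.

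If $\lambda^*\in K$, concavity gives $\ell\ge u-14\varepsilon u\ge u-1$ on $(1-\varepsilon)\lambda^*+\varepsilon B$. This set therefore lies in $U$.

If $\lambda^*\notin K$, choose $\lambda'$ on the segment $[0,\lambda^*]$ with $H(\lambda')=4u$. Then $\ell(\lambda')\ge0$. For $\lambda\in B$, the point $\nu=(1-\varepsilon)\lambda'+\varepsilon\lambda$ lies in $K$ and has $\ell(\nu)\ge-1$. Convexity of $x\mapsto(\sqrt x-\sqrt y)^2$ and the triangle inequality in $L^2$ give
$$
n\,\mathbb E(\sqrt{f_\nu}-\sqrt{f_{\lambda'}})^2
\le\varepsilon n\,\mathbb E(\sqrt{f_\lambda}-\sqrt{f_{\lambda'}})^2
\le\varepsilon(\sqrt{2u}+\sqrt{4u})^2\le\frac14 .
$$
So $\sqrt{H(\nu)}\ge2\sqrt u-1/2\ge\sqrt{2u}$, and again $\nu\in U$.

In both cases $|U|\ge\varepsilon^2|B|$. Combining (10) and (11),
$$\mathbb P(S\ge u)\le2e^{-u}+\mathbb P\big(|U|\ge\varepsilon^2|K|/8\big)\le(2+10^5u^2)e^{-u}.\qquad∎$$

### C.3 Proof of Lemma 3

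The statement is symmetric under exchanging successes with failures and swapping the indices. We may thus assume $q\le1/2$. Take $j=\lfloor nq\rfloor$.

Either $j\le np_2$ or $p_2<j/n\le q$. In both cases, Fact 1 and (4) give
$$\mathbb P(N_2\ge j)\ge T(u_2)>2e^{-\psi_n(u_2)}.$$

Likewise $\mathbb P(N_1\le j)\ge T(v)$, where $v=n\,\mathrm{kl}(j/n,p_1)$. Differentiating $\mathrm{kl}$ in its first argument gives
$$
v-u_1=\int_j^{nq}\log\Big(\frac{np_1}y\cdot\frac{1-y/n}{1-p_1}\Big)dy
\le\log\frac1{1-p_1}+\int_j^{j+1}\log^+\frac{np_1}y\,dy.
$$

For the first term, $\mathrm{kl}(q,p_1)\ge\frac12\log\frac1{1-p_1}-\log2$. So this term is at most $2u_1/n+2\log2$.

For the second, (1) and $h(x)\ge x/2-1$ give $np_1\le2u_1+2nq\le2(1+u_1)(j+1)$. Also $\int_j^{j+1}\log((j+1)/y)\,dy\le1$. So this term is at most $\log(2(1+u_1))+1$.

Together, these bounds give
$$v\le(1+2/n)u_1+\log(1+u_1)+4,\qquad 1+v\le5(1+u_1).$$
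By (4) and $10\sqrt5<e^4$,
$$
T(v)\ge\frac{e^{-(1+2/n)u_1-4}}{5\sqrt5\,(1+u_1)^{3/2}}>2e^{-\psi_n(u_1)}.\qquad∎
$$

## Appendix D. Proofs for Stochastic Convex Optimization

### D.1 Proof of Theorem 4(a)

We separate light-tailed terms from a heavy-tailed scale factor, a division also used in the analysis of Adam by Jin et al. (2026). Step 2 extends the telescoping argument of Cutkosky (2019) from the running maximum to the $k$ largest norms.

Put
$$u=\log(1/\delta),\qquad \theta=G(n/k)^{1/\gamma},\qquad y_t=\|g_t\|,\qquad \tilde g_t=g_t\mathbf 1\{y_t\le\theta\}.$$
Assumption 2 implies
$$
\mathbb P_t(y_t>z\theta)\le\frac k{nz^\gamma}\ \ (z>0),\qquad
\|\mathbb E_t(g_t-\tilde g_t)\|\le\frac{\theta k}n,\qquad
\mathbb E_t\|\tilde g_t\|^2\le\frac{\theta^2k}n. \tag{12}
$$
By convexity, $n(F(\bar x)-F(x^*))\le\sum_t\langle\mathbb E_tg_t,x_t-x^*\rangle$. In particular, the error never exceeds $DG$. We split this sum using
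$$\mathbb E_tg_t=(\mathbb E_tg_t-\tilde g_t)+(\tilde g_t-\hat g_t)+\hat g_t.$$

**Step 1 (Light-tailed terms).** Let $J=\#\{t:y_t>\theta\}$. By (12) and three applications of Fact 2, with probability at least $1-3\delta/4$,
$$
\sum_t\langle\mathbb E_tg_t-\tilde g_t,x_t-x^*\rangle\le CD\theta(k+u),
$$
$$
\sum_t\|\tilde g_t\|^2\le C\theta^2(k+u),\qquad J\le C(k+u).
$$

**Step 2 (Loss from clipping).** Let $M_t$ be the sum of the $k$ largest values among $\min\{y_i,\theta\}$, $i\le t$, padded with zeros. This sequence is nondecreasing and bounded by $k\theta$. If $\tau_t<y_t\le\theta$, then
$$M_t-M_{t-1}=y_t-\tau_{t-1}\ge y_t-\tau_t=\|\tilde g_t-\hat g_t\|.$$
If $y_t\le\min\{\tau_t,\theta\}$, then $\tilde g_t=\hat g_t$. With $V=\sum_{t:y_t>\theta}\|\hat g_t\|$, we obtain
$$\sum_t\|\tilde g_t-\hat g_t\|\le k\theta+V.$$
Fact 3 also gives
$$\sum_t\langle\hat g_t,x_t-x^*\rangle\le\sqrt2D\Big(\big(\textstyle\sum_t\|\tilde g_t\|^2\big)^{1/2}+V\Big).$$
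On the event of Step 1, therefore,
$$
n(F(\bar x)-F(x^*))\le CD\big(\theta(k+u)+V\big). \tag{13}
$$

**Step 3 (The scale factor).** Let $y_{(j)}$ be the $j$-th largest of $y_1,\dots,y_n$, with $y_{(j)}=0$ for $j>n$. Since $\|\hat g_t\|\le\min\{y_t,y_{(k)}\}$,
$$V\le2k\,y_{(k)}+J\,y_{(2k)}.$$
For $j\ge k$, a union bound and successive conditioning in (12) give
$$
\mathbb P(y_{(j)}>z\theta)\le\binom nj\Big(\frac k{nz^\gamma}\Big)^j\le\Big(\frac e{z^\gamma}\Big)^j.
$$
So with probability at least $1-\delta/4$, we have $y_{(j)}\le8e\,\theta\,\delta^{-1/(\gamma j)}$ for both $j=k$ and $j=2k$.

Finally, $k+u\le4ke^{u/(4k)}\le4k\,\delta^{-1/(2\gamma k)}$. The right side of (13) is thus at most $CD\theta k\,\delta^{-1/(\gamma k)}$. Divide by $n$ and use $\theta k/n=G(k/n)^{1-1/\gamma}$. ∎

### D.2 Proof of Theorem 4(b)

Put $b=k/(4n)$. Let the oracle return $g_t=\xi_t-b$, where the $\xi_t$ are i.i.d. Bernoulli$(p)$. Then $F(x)=(p-b)x$ and $\mathbb E|g_t|^\gamma\le p+b^\gamma$. Write $N=\sum_t\xi_t$, and let $\hat x$ be the algorithm's output.

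**First instance.** Take $p_1=2b$ and $G_1=(3b)^{1/\gamma}$. If $\hat x\ge0$, the error is at least
$$\frac{bD}2\ge\frac{DG_1}{12}\Big(\frac kn\Big)^{1-1/\gamma}.$$
The hypothesis therefore gives $\mathbb P_1(\hat x<0)\ge3/4$. Since $\mathbb E_1N=k/2$, Markov's inequality gives
$$\mathbb P_1(\hat x<0,\ N\le k)\ge1/4.$$

**Second instance.** Let $z=(4\delta)^{1/k}\le1/4$. Take $p_2=zp_1$ and $G_2=(2bz)^{1/\gamma}+b$. On $\{N\le k\}$, the likelihood ratio satisfies
$$\frac{d\mathbb P_2}{d\mathbb P_1}=z^N\Big(\frac{1-p_2}{1-p_1}\Big)^{n-N}\ge z^k=4\delta.$$
Hence $\mathbb P_2(\hat x<0)\ge\delta$.

The slope of $F$ is now at most $-b/2$, so $\hat x<0$ incurs error at least $bD/4$. Finally,
$$
\frac b{4G_2}\ge\frac18\min\big\{1,\ b^{1-1/\gamma}(2z)^{-1/\gamma}\big\}
\ge\frac1{128}\min\big\{1,\ (k/n)^{1-1/\gamma}\delta^{-1/(\gamma k)}\big\}.
$$
On the second instance, the error is therefore at least $\mathcal E_k(\delta)/128$ with probability at least $\delta$. ∎
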